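# The Price of Convexity in Robust Swarm Optimization: A Message-Size Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many scalars an agent must share in a convex distributed formulation of robust collision avoidance under ellipsoidal uncertainty. For positions in $\mathbb R^p$, the framework of Abdul, Saravanos and Theodorou describes each agent's uncertainty by $p$ shared scalars per time step. It overestimates the safety buffer by a factor of up to $\sqrt p$. We consider all convex formulations that are safe and uniformly accurate over the agents' disturbance responses, with no restriction on conic type or local computation.

For fixed $p\ge2$, $\Delta$ neighbors and $\varepsilon\le1$, a factor $1+\varepsilon$ takes $\Theta(\min\{\Delta,\varepsilon^{-(p-1)/2}\})$ shared scalars, provided that the uncertainty dimension $n$ is at least the square of this minimum. Under the same proviso, separation along prescribed normals with additive accuracy $\varepsilon$ takes $\Theta(\min\{\Delta,\varepsilon^{-2(p-1)/3}\})$ scalars for $p=2,3$ and worst-case normals. For every $n$, exact formulations take $\Theta(\min\{\Delta,n\})$ scalars, and the planar trade-off is determined up to a logarithmic factor. As $\Delta$ and $n$ grow, the best factor attainable with $p$ scalars tends to $\sqrt2$, so the existing planar formulation is asymptotically optimal for its message size. Without convexity, $p(p+1)/2$ scalars would always suffice.

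## I. Introduction

Distributed planners split a swarm problem into local problems that agree on a few shared variables. In consensus methods such as ADMM [2], these variables are transmitted at every iteration and copied by every neighbor. Their number therefore governs both the communication load and the size of the local problems. Under uncertainty they must also describe how far an agent can stray from its nominal position, which depends on the feedback gains being optimized.

Abdul, Saravanos and Theodorou [1] let each agent share the half-widths of a box around its uncertain position. The resulting second-order cone (SOC) constraints scale to hundreds of agents, but they are conservative. The semidefinite alternative examined in [1] shares the control parameters themselves. This leaves open whether a better convex formulation could remove the conservatism while keeping the messages short.

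There is reason to expect one. The possible positions of an agent form an ellipsoid, whose shape has only three parameters in the plane and six in space. However, the required safety buffer is not a convex function of these parameters. We show that no other choice of a bounded number of shared variables repairs this when the number of neighbors and the uncertainty dimension both grow.

Exchanging parameterized sets is also the basis of other decentralized robust designs [3]–[5], which choose tractable families of sets. We know of no earlier lower bound that covers all convex choices. Bounds on real-valued messages under smoothness assumptions [6] cannot detect the difficulty, since the shape matrix is a smooth message of constant size. The bounds of [7] count the bits exchanged by an algorithm. Extension complexity [8]–[10] limits formulations over specified cones, whereas we allow arbitrary convex sets and count only the shared variables.

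Our contributions, for safe and uniformly accurate convex formulations in a fixed dimension $p\ge2$, are the following.

1. For the buffer used in [1], the least message size has order $\min\{\Delta,\varepsilon^{-(p-1)/2}\}$ when $n$ is at least the square of this quantity (Proposition 6).
2. For separation along prescribed normals and $p=2,3$, the order is $\min\{\Delta,\varepsilon^{-2(p-1)/3}\}$ under the corresponding condition on $n$ (Proposition 6).
3. With no condition on $n$, exactness takes order $\min\{\Delta,n\}$. For $p=2$, the size is determined up to a logarithm at every accuracy (Proposition 7). Pooling the time steps does not evade these lower bounds when the responses at different steps can be chosen independently (Proposition 9).
4. For the buffer of [1], one scalar attains the factor $\sqrt2$, and $p$ scalars do no better in the limit of large $\Delta$ and $n$ (Propositions 2 and 8).

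The main step converts any convex formulation into a low-dimensional linear approximation of the functions $|u^\top a|$. It starts with a separation argument in the spirit of [8], [9] and then applies the Borsuk–Ulam theorem, a classical tool in the theory of widths [11]. The resulting approximation problem is related to the widths of ridge functions studied in [12]. One of our upper bounds uses the method of Kashin [13], through an inequality of Carl and Pajor [14].

***Organization of Paper:*** Section II defines the problem, and Section III constructs formulations with short messages. Section IV reduces arbitrary formulations to low-rank matrices. Section V derives the message-size bounds. Proofs are collected in the Appendix.

***Notations:*** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The unit sphere of $\mathbb R^k$ is $S^{k-1}$, and $e_1,e_2,\dots$ are coordinate vectors. The positive constants $c,C$, and those implicit in $\Theta(\cdot)$, depend only on $p$ and may change between occurrences. Negative powers of $0$ are $+\infty$.

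Let $\gamma_N$ be the smallest angle for which there are $N$ lines through the origin of $\mathbb R^p$ such that every unit vector is within that angle of one of them. Then $\gamma_N\le CN^{-1/(p-1)}$, and $\gamma_N=\pi/(2N)$ when $p=2$.

## II. Problem Statement

### A. Problem Setup

*1) Uncertain positions.* In the deterministic case of [1], each agent has linear dynamics, affine feedback, and a disturbance sequence confined to an ellipsoid. After normalizing that ellipsoid, the position of agent $i$ at a fixed time step is
$$\mu_i+M_iz_i,\qquad z_i\in\mathbb R^n,\quad\|z_i\|\le1 .$$
Here $\mu_i\in\mathbb R^p$ is the nominal position, and the *response* $M_i\in\mathbb R^{p\times n}$ is an affine function of the feedback gains. The dimension $n$ typically grows linearly with the horizon. The support function of the position error is $h(M,u)=\|M^\top u\|$.

*2) Buffers.* Consider an agent $0$ with neighbors $1,\dots,\Delta$ and a collision threshold $\bar c$. In [1], collisions are excluded by requiring $\|\mu_0-\mu_j\|\ge\bar c+b_j$ and $b_j\ge B_j$, where $B_j$ is the *radial buffer*
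$$B_j=R(M_0,M_j):=\max_{\|z\|,\|z'\|\le1}\|M_0z-M_jz'\|=\max_{u\in S^{p-1}}\big(h(M_0,u)+h(M_j,u)\big).\tag{1}$$

Linearizing the nominal constraint replaces it by $u_j^\top(\mu_0-\mu_j)\ge\bar c+b_j$ for a unit normal $u_j$. The smallest margin that then guarantees separation along $u_j$ is the *directional buffer*
$$B_j=h(M_0,u_j)+h(M_j,u_j).\tag{2}$$
We study the constraints $b_j\ge B_j$ for both buffers. The nominal positions enter separate constraints and are not counted.

### B. Problem Formulation

A *convex formulation of size $d$* is a pair of convex sets
$$\mathcal A\subseteq\mathbb R^{p\times n}\times\mathbb R^d,\qquad\mathcal C\subseteq\mathbb R^d\times(\mathbb R^{p\times n})^\Delta\times\mathbb R^\Delta .$$
It *admits* $(M_0,\dots,M_\Delta,b)$ with *message* $m$ if
$$(M_0,m)\in\mathcal A\quad\text{and}\quad(m,M_1,\dots,M_\Delta,b)\in\mathcal C .$$
It is *safe* if every admitted tuple satisfies $b_j\ge B_j$ for all $j$. It is *$\varepsilon$-accurate* if, for all $M_0,\dots,M_\Delta$, it admits some $b$ such that, for all $j$,
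$$b_j\le(1+\varepsilon)B_j\ \ \text{(radial)},\qquad b_j\le B_j+\varepsilon(\|M_0\|+\|M_j\|)\ \ \text{(directional)}.\tag{3}$$
In the directional case, the formulation may depend on the normals.

**Problem 1 (Minimum Message Size).** Given $p\ge2$, $n$, $\Delta$ and $\varepsilon\ge0$, find the least size $d_{\rm rad}$ of a safe, $\varepsilon$-accurate convex formulation of the radial buffer. Find also the corresponding size $d_{\rm dir}$ for the directional buffer, maximized over the normals.

**Remark 1.** Auxiliary variables are free in this model, because projections of convex sets are convex. The message may depend on the responses of all agents, and the neighbors may pool their information.

The model includes *pairwise* formulations. In these, each agent has a convex constraint on its response and message, and each edge has a convex constraint on the two messages and the buffer. Proposition 3 of [1] is the pairwise formulation
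$$m_k\ge h(M,e_k),\quad m'_k\ge h(M',e_k)\quad(k=1,\dots,p),\qquad b\ge\|m+m'\| .\tag{4}$$
It has size $p$ and factor $1+\varepsilon=\sqrt p$. This factor is attained when $MM^\top=I$ and $M'=0$.

**Remark 2.** All responses occur in the setting of [1]. Take a single integrator in $\mathbb R^p$ with known initial state, horizon $T=2H$ and full-history feedback. Let $z$ consist of the disturbances in the first $H$ steps, so that $n=pH$, and let the later disturbances vanish. Each input from step $H$ onward can be any affine function of $z$. Hence the responses at steps $H+1,\dots,2H$ can be chosen arbitrarily and independently.

## III. Reformulations with Short Messages

All formulations in this section are pairwise and safe. They apply simultaneously to all edges of any neighbor graph of maximum degree $\Delta$.

*1) Exact formulations.* An agent can share its whole response, or it can reserve a separate slot for each neighbor.

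**Proposition 1.** *Both buffers have formulations with $\varepsilon=0$ and size at most $\min\{pn,\ p(p+1)\Delta/2\}$.*

*Proof.* See Appendix A1. The slots come from the classical S-procedure. ∎

An exact reformulation of (1) is described in [1] as NP-hard. With one ellipsoid per agent, the slot construction is an exact semidefinite reformulation. The obstacle studied here is the size of the message.

*2) Radial buffer.* The coordinate axes in (4) can be replaced by a finer set of directions.

**Proposition 2.** *The radial buffer has a formulation of size $1$ with factor $\sqrt2$. For $N\ge p$, it has an SOC formulation of size $N$ with factor $1/\cos\gamma_N$. In particular, $d_{\rm rad}\le C\varepsilon^{-(p-1)/2}$ for $0<\varepsilon\le1$.*

*Proof.* See Appendix A2. ∎

*3) Directional buffer.* Here each agent shares the coordinates of a majorant of its support function in a suitably chosen function space.

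**Proposition 3.** *For $p\in\{2,3\}$ and $0<\varepsilon\le1$, the directional buffer has an SOC formulation of size at most $C\varepsilon^{-2(p-1)/3}$.*

*Proof.* See Appendix A3. ∎

## IV. From Convex Formulations to Low-Rank Matrices

Let $u_1,\dots,u_\Delta$ be the normals in the directional case, and arbitrary unit vectors in the radial case. Put $\kappa=\sqrt{2\varepsilon+\varepsilon^2}$ and
$$\psi(s)=\sqrt{s^2+\kappa^2}\ \ \text{(radial)},\qquad\psi(s)=|s|+\varepsilon\ \ \text{(directional)}.$$
We first test a formulation on rank-one responses.

**Proposition 4.** *Suppose that a safe, $\varepsilon$-accurate convex formulation of size $d$ exists. Then there is a matrix $L$ of rank at most $d$, with rows indexed by $(j,v)\in\{1,\dots,\Delta\}\times S^{n-1}$ and columns by $(a,w)\in S^{p-1}\times S^{n-1}$, such that*
$$(u_j^\top a)(v^\top w)\le L(j,v;a,w)\le\psi(u_j^\top a).\tag{5}$$

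*Proof.* See Appendix B1. ∎

The left side of (5) has rank at most $pn$, which corresponds to sharing the whole response. A much shorter message leads to some disturbance direction $v$ that cannot be distinguished from $-v$. This replaces $u_j^\top a$ by its absolute value.

**Proposition 5.** *Let $L$ satisfy (5) and have rank at most $d$. Let $N\le\Delta$ and $n>dN$. Then there is a subspace $V\subseteq\mathbb R^N$ of dimension at most $d$ that contains, for every $a\in S^{p-1}$, a vector $x$ with*
$$|u_j^\top a|\le x_j\le\psi(u_j^\top a),\qquad j=1,\dots,N.\tag{6}$$

*Proof.* See Appendix B2. ∎

## V. Message Complexity Analysis

Define
$$N_{\rm rad}=\min\{\Delta,\varepsilon^{-(p-1)/2}\},\qquad N_{\rm dir}=\min\{\Delta,\varepsilon^{-2(p-1)/3}\}.$$
A subscript $*$ stands for either buffer.

*1) Optimal size for long horizons.* The kink of the absolute value forces the subspace $V$ to be large.

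**Proposition 6 (Main result).** *Let $p\ge2$ and $0\le\varepsilon\le1$. For both buffers,*
$$d_*\ge c\min\{N_*,\sqrt n\}.$$
*Consequently:*

- *$d_{\rm rad}=\Theta(N_{\rm rad})$ whenever $n\ge N_{\rm rad}^2$;*
- *$d_{\rm dir}=\Theta(N_{\rm dir})$ whenever $p\in\{2,3\}$ and $n\ge N_{\rm dir}^2$.*

*Proof.* The lower bound is proved in Appendix C1. The upper bounds are Propositions 1–3. ∎

For sufficiently large $\Delta$ and $n$, the optimal sizes are therefore as follows.

| Buffer | Plane | Space |
|---|---|---|
| Radial | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1})$ |
| Directional | $\Theta(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-4/3})$ |

SOC constraints attain every entry. In this regime, semidefinite or more general convex constraints save at most a constant factor in message size.

*2) Arbitrary horizons.* A second argument, also based on Proposition 4, gives bounds that are linear in $n$.

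**Proposition 7.** *The following hold for both buffers and all $n,\Delta\ge1$.*

*(i) If $p\ge2$ and $\varepsilon=0$, then $d_*\ge\max\{1,\min\{\Delta-2,(n-1)/2\}\}$. Hence $d_*=\Theta(\min\{\Delta,n\})$.*

*(ii) If $p=2$ and $0\le\varepsilon\le1$, then*
$$c\min\Big\{n,\frac{N_*}{\log(2N_*)}\Big\}\le d_*\le C\min\{n,N_*\}.$$

*Proof.* The lower bounds are proved in Appendix C2. The upper bounds are Propositions 1–3. ∎

*3) Messages of $p$ scalars.* At the message size used in [1], the limiting factor can be found exactly.

**Proposition 8.** *Let $N\le\Delta$ and $n>pN$. Every safe, $\varepsilon$-accurate convex formulation of the radial buffer of size at most $p$ satisfies*
$$1+\varepsilon\ge\sqrt2\cos\gamma_N .$$

*Proof.* See Appendix C3. ∎

Together with Proposition 2, this shows that the best factor at size $p$ tends to $\sqrt2$ as $\Delta,n\to\infty$. In the plane, six neighbors and $n\ge13$ already force a factor above $1.366$, against $1.414$ for (4). A third scalar gives $2/\sqrt3<1.155$. In space, the factor $\sqrt3$ of (4) can be lowered to $\sqrt2$ without enlarging the message, and asymptotically no further.

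*4) Pooling the time steps.* One message could serve several time steps. In that case, $\mathcal A$ and $\mathcal C$ involve the responses and buffers of all steps, and safety and (3) are required at every step.

**Proposition 9.** *Suppose that the responses at $H$ time steps can be chosen independently. The least size of one message serving all $H$ steps is at least $H$ times each lower bound in Propositions 6 and 7.*

*Proof.* See Appendix C4. ∎

For the last $H$ steps of the system in Remark 2, exactness therefore takes $\Theta(T\min\{\Delta,T\})$ shared scalars in total. When $\Delta\ge T$, this is the order of the number of feedback gains.

## VI. Conclusion

For long horizons, we have determined up to constants the message size of convex formulations of the radial buffer in every fixed dimension, and of the directional buffer in the plane and in space. Exact formulations are settled up to constants for all horizons, and planar ones up to a logarithm. For $p\ge3$, $\varepsilon>0$ and $n<N_*^2$, our bounds do not match in general.

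The lower bounds concern formulations that are accurate for all responses. They do not cover schemes that are accurate only near the current gains and are rebuilt at each iteration. The hard radial instances also use neighbors whose uncertainty sets are up to order $\varepsilon^{-1/2}$ times larger than the agent's own. Restricting this ratio may permit shorter messages.

## Appendix

### A. Reformulations

#### 1) Proof of Proposition 1

The message $m=M$ has size $pn$ and is exact, since both buffers are convex in the responses. For the directional buffer, one scalar $m_j\ge h(M,u_j)$ per edge is also exact, with $b_j$ bounded below by the sum of the two agents' scalars.

For the radial buffer, each agent shares one symmetric $p\times p$ matrix $Y$ per edge, subject to
$$\begin{bmatrix}2Y-\lambda I&M\\M^\top&\lambda I\end{bmatrix}\succeq0\quad\text{for some }\lambda .\tag{7}$$
The edge constraint is $Y+Y'\preceq bI$. Testing (7) on $(u,-v)$, with $u,v$ unit vectors, gives $u^\top Yu\ge u^\top Mv$. Hence $u^\top Yu\ge h(M,u)$, which proves safety.

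It remains to admit $b=R(M,M')$. If $M'=0$, take $\lambda=\|M\|$, $Y=\|M\|I$, $\lambda'=0$ and $Y'=0$. The case $M=0$ is symmetric.

Otherwise, put $X=MM^\top$ and $Y=(X/\lambda+\lambda I)/2$, and likewise for $M'$. These satisfy (7) for all $\lambda,\lambda'>0$. By coercivity and the minimax theorem,
$$\min_{\lambda,\lambda'>0}\lambda_{\max}(Y+Y')=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\Big(\sqrt{\operatorname{tr}XZ}+\sqrt{\operatorname{tr}X'Z}\Big).$$

Fix such a $Z$, and numbers $x<\operatorname{tr}XZ$ and $x'<\operatorname{tr}X'Z$. By Dines' theorem [15], the joint range of two real quadratic forms is a convex cone. The joint range for $X-xI$ and $X'-x'I$ therefore contains $(\operatorname{tr}XZ-x,\ \operatorname{tr}X'Z-x')$. So some unit vector $u$ has $u^\top Xu>x$ and $u^\top X'u>x'$. Letting $x$ and $x'$ increase shows that the maximum above is at most $R(M,M')$. ∎

#### 2) Proof of Proposition 2

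For size $1$, impose $m\ge\|M\|$, $m'\ge\|M'\|$ and $b\ge m+m'$. This is safe. If $x,x'$ are longest vectors of the two ellipsoids, then
$$R(M,M')^2\ge\max_\pm\|x\pm x'\|^2\ge\|M\|^2+\|M'\|^2\ge\tfrac12(\|M\|+\|M'\|)^2 .$$
This gives the factor $\sqrt2$.

For size $N$, let the unit vectors $w_1,\dots,w_N$ span lines attaining $\gamma_N<\pi/2$. Impose $m_k\ge h(M,w_k)$, $m'_k\ge h(M',w_k)$ and $b\cos\gamma_N\ge m_k+m'_k$ for all $k$. A vector $x=Mz-M'z'$ attaining (1) satisfies, for some $k$,
$$R(M,M')\cos\gamma_N\le|w_k^\top x|\le m_k+m'_k .$$
This proves safety. By (1), the value $b=R(M,M')/\cos\gamma_N$ is admitted.

Finally, $N=\lceil C\varepsilon^{-(p-1)/2}\rceil$ gives $\gamma_N\le\sqrt\varepsilon$, and $1/\cos\gamma\le1+\gamma^2$ for $0\le\gamma\le1$. ∎

#### 3) Proof of Proposition 3

We use the dual form of the Carl–Pajor inequality [14]. If $A_1,\dots,A_J$ lie in the unit ball of a Hilbert space and $k\ge1$, then there is a subspace of $\mathbb R^J$ of dimension less than $k$ with the following property. Every vector $(\langle A_i,B\rangle)_{i\le J}$ with $\|B\|\le1$ is within $C\sqrt{\log(1+J/k)/k}$ of it in the maximum norm.

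*Expansion.* Write $|t|=\sum_kq_kP_k(t)$ on $[-1,1]$, using Chebyshev polynomials for $p=2$ and Legendre polynomials for $p=3$. The odd coefficients vanish. For $k\ge1$, the classical values of $|q_{2k}|$ are, respectively,
$$\frac4{\pi(4k^2-1)}\qquad\text{and}\qquad\frac{4k+1}{4^kk(k+1)}\binom{2k-2}{k-1}.$$
Thus $|q_k|\le Ck^{-(6-p)/2}$, and the series converges uniformly. By the addition theorem, $P_k(u^\top a)=\langle\Phi_k(u),\Phi_k(a)\rangle$ for a map $\Phi_k$ from $S^{p-1}$ to unit vectors.

Fix an integer $r\ge1$. For $l\ge1$, let $Q_l(u,a)$ be the sum of $q_kP_k(u^\top a)$ over $2^{l-1}r<k\le2^lr$. Concatenating the maps $\Phi_k$ with weights and signs gives
$$Q_l(u,a)=g_l\langle A(u),B(a)\rangle,\qquad\|A(u)\|,\|B(a)\|\le1,$$
where $g_l=\sum|q_k|\le C(2^lr)^{-(4-p)/2}$, the sum being over the same block.

*Approximation of one block.* Take a net of $S^{p-1}$ with geodesic mesh $1/(2^{l+1}r)$ and $J\le C(2^lr)^{p-1}$ points. By Bernstein's inequality on great circles, the supremum norm of a polynomial of degree at most $2^lr$ is at most twice its maximum modulus on the net. Apply the Hahn–Banach theorem to each point evaluation. This gives a linear map $W_l$, of norm at most $2$, from $\ell_\infty^J$ to the bounded functions on the sphere, which recovers these polynomials from their values on the net.

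Apply the Carl–Pajor inequality to the values of $A$ on the net, with $k=\lceil r^{p-1}/l^2\rceil$, and map the resulting subspace by $W_l$. We obtain a function space of dimension at most $r^{p-1}/l^2$. It approximates every $Q_l(\cdot,a)$ uniformly within
$$Cg_l\,l^{3/2}r^{-(p-1)/2}\le Cl^{3/2}2^{-l/2}r^{-3/2}.$$

*The formulation.* Let $F$ be the sum of these spaces and the polynomials of degree at most $r$ on the sphere. Then $\dim F\le Cr^{p-1}$, and every function $u\mapsto|u^\top a|$ with $\|a\|=1$ is within $Cr^{-3/2}$ of $F$.

For a standard Gaussian vector $g\in\mathbb R^n$,
$$h(M,u)=\sqrt{\pi/2}\;\mathbb E|u^\top Mg|,\qquad\mathbb E\|Mg\|\le\sqrt p\,\|M\|.$$
Distance to $F$ is a seminorm, so $h(M,\cdot)$ is within $Cr^{-3/2}\|M\|$ of $F$. Adding a constant gives $f\in F$ with
$$h(M,\cdot)\le f\le h(M,\cdot)+Cr^{-3/2}\|M\| .$$

Each agent shares the coordinates of some $f\in F$ and imposes $f(u_j)\ge\|M^\top u_j\|$ for the normals of its edges. The edge constraint is $b_j\ge f(u_j)+f'(u_j)$. This is safe, and it is $\varepsilon$-accurate for $r=\lceil C\varepsilon^{-2/3}\rceil$. ∎

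### B. Reduction to Low-Rank Matrices

#### 1) Proof of Proposition 4

*Separation.* The set $\Omega$ of messages of admitted tuples is nonempty and convex. Fix $(j,v)$, and define on $\Omega$
$$\alpha(m)=\sup\{u_j^\top Mv:(M,m)\in\mathcal A\},$$
$$\beta(m)=\inf\{b_j-u_j^\top M_je_1:(m,M_1,\dots,M_\Delta,b)\in\mathcal C\}.$$
The function $\alpha$ is concave, and $\beta$ is convex.

A point of $\mathcal A$ and a point of $\mathcal C$ with the same message form an admitted tuple. For either buffer, safety then gives
$$b_j\ge h(M,u_j)+h(M_j,u_j)\ge u_j^\top Mv+u_j^\top M_je_1 .$$
Hence $\alpha\le\beta$, and both functions are finite on $\Omega$. They have the same domain, so Fenchel's duality theorem [16, Thm. 31.1] applies without any closedness assumption. It gives an affine function $\ell_{j,v}$ on $\mathbb R^d$ with
$$\alpha\le\ell_{j,v}\le\beta\quad\text{on }\Omega .\tag{8}$$

*Test responses.* For $t\ge1$, let $\varepsilon_t=\varepsilon+1/t$, and let $\psi_t$ be $\psi$ with $\varepsilon_t$ in place of $\varepsilon$. Given $(a,w)$, put $s_j=u_j^\top a$ and $M_0=taw^\top$.

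In the directional case, put $M_j=0$ for $j\ge1$. In the radial case, put
$$M_j=ty_je_1^\top,\qquad y_j=\frac{u_j-s_ja}{\psi_t(s_j)} .$$
Then $y_j\perp a$, so
$$R(M_0,M_j)=t\sqrt{1+\|y_j\|^2}=\frac{t(1+\varepsilon_t)}{\psi_t(s_j)},\qquad u_j^\top M_je_1=\frac{t(1-s_j^2)}{\psi_t(s_j)} .$$

Accuracy supplies an admitted vector $b$ satisfying (3), with some message $m_t(a,w)$. For every $j$,
$$b_j-u_j^\top M_je_1\le t\psi_t(s_j).$$
This is immediate in the directional case. In the radial case, it follows from $(1+\varepsilon_t)^2-(1-s_j^2)=\psi_t(s_j)^2$. By (8),
$$s_j\,v^\top w\le t^{-1}\ell_{j,v}(m_t(a,w))\le\psi_t(s_j).$$

*Passage to the limit.* The matrix $L_t$ with entries $t^{-1}\big(\ell_{j,v}(m_t(a,w))-\ell_{j,v}(0)\big)$ has rank at most $d$. Each entry is bounded over $t\ge1$. By Tychonoff's theorem, $L_t$ has an entrywise cluster point $L$ as $t\to\infty$. This matrix satisfies (5), and all its minors of order $d+1$ vanish. ∎

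#### 2) Proof of Proposition 5

Let $F$ be the span of the rows of $L$, equipped with the supremum norm. Its dimension is at most $d$.

Fix $0<\rho<1$. Choose a polytope with vertices on $S^{n-1}$ that contains the ball of radius $\rho$, and triangulate it without adding vertices. At each vertex $v$, set $f_{j,v}=L(j,v;\cdot,\cdot)\in F$. Extend $v\mapsto f_{j,v}$ affinely on each simplex. The inequalities (5) are affine in the pair $(v,f_{j,v})$, so they hold for $f_{j,v}$ throughout the polytope.

The map $v\mapsto(f_{1,v},\dots,f_{N,v})$ is continuous on $\rho S^{n-1}$, and its target has dimension at most $dN\le n-1$. By the Borsuk–Ulam theorem, it takes the same value $(f_1,\dots,f_N)$ at some pair $\pm v$. Using (5) at both points gives
$$|u_j^\top a|\,|v^\top w|\le f_j(a,w)\le\psi(u_j^\top a)\qquad\text{for all }j\le N\text{ and all }a,w .$$

The functions $f_j$ lie in a bounded subset of $F$ that does not depend on $\rho$. Letting $\rho\to1$ along a convergent subsequence gives the same inequalities with $\|v\|=1$.

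The vectors $(f_j(a,v))_{j\le N}$ now satisfy (6). They span a space of dimension at most $d$, because $f_1,\dots,f_N$ belong to $F$. ∎

### C. Message Complexity

In parts 1 and 2, let $d=d_*$. We use only the following consequence of Proposition 4.

> **(P)** For every choice of unit vectors $u_1,\dots,u_\Delta$, some matrix of rank at most $d$ satisfies (5).

Such a matrix has $L(1,v;u_1,v)\ge1$, so $d\ge1$. Whenever we specify only $u_1,\dots,u_N$, the remaining vectors are arbitrary.

#### 1) Proof of Proposition 6

Put $N=2d$. If $N>\Delta$ or $n\le dN$, the bound holds. We may therefore assume that Proposition 5 applies.

*A well-conditioned Gram matrix.* Choose $u_1,\dots,u_N$ spanning lines whose pairwise angles are at least $\theta=cN^{-1/(p-1)}\le1$. Let $a$ be uniform on $S^{p-1}$, and put
$$\xi(a)=(|u_j^\top a|)_{j\le N},\qquad G=\mathbb E\,\xi(a)\xi(a)^\top .$$
We claim that
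$$G\succeq c\,\theta^3I .\tag{9}$$
The proof expands $G$ in Hadamard powers, a standard device for neural network kernels [17]. Related estimates for separated points appear in [18].

With $t_{ij}=u_i^\top u_j$, the formula for absolute moments of two correlated Gaussians gives
$$G_{ij}=\frac2{\pi p}\,\varphi(t_{ij}),\qquad\varphi(t)=\sqrt{1-t^2}+t\arcsin t .$$
Since $\varphi''(t)=(1-t^2)^{-1/2}$, we have $\varphi(t)=1+\sum_{k\ge1}\varphi_kt^{2k}$, where
$$\varphi_k=\frac{\binom{2k-2}{k-1}}{4^{k-1}\,2k(2k-1)}\ge ck^{-5/2}.$$
Each matrix $[t_{ij}^{2k}]$ is positive semidefinite by the Schur product theorem.

By a volume comparison, at most $Cl^{p-1}$ of the lines make an angle in $[l\theta,(l+1)\theta)$ with a given one. Also, $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$. Therefore
$$\sum_{j\ne i}t_{ij}^{2k}\le C\sum_{l\ge1}l^{p-1}e^{-kl^2\theta^2}\le\tfrac12\qquad\text{for }k\ge C_1\theta^{-2},$$
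where $C_1$ depends only on $p$. For these $k$, diagonal dominance gives $[t_{ij}^{2k}]\succeq I/2$. Summing $\varphi_k$ over this range proves (9).

*Comparison with the subspace.* Let $\Pi$ be the orthogonal projector onto $V^\perp$. Its rank is at least $N-d=N/2$. With $s=e_1^\top a$, inequalities (6) and (9) give
$$\tfrac N2\,c\,\theta^3\le\operatorname{tr}(\Pi G)=\mathbb E\operatorname{dist}(\xi(a),V)^2\le N\,\mathbb E(\psi(s)-|s|)^2 .$$
Hence
$$c\,d^{-3/(p-1)}\le\mathbb E(\psi(s)-|s|)^2 .\tag{10}$$
For $\varepsilon=0$ this is impossible, so one of the two initial alternatives holds. Assume that $\varepsilon>0$.

In the directional case, the right side of (10) is $\varepsilon^2$. Thus $d\ge c\varepsilon^{-2(p-1)/3}$.

In the radial case, $\psi(s)-|s|\le\min\{\kappa,\kappa^2/(2|s|)\}$, and $\mathbb P(|s|\le x)\le Cx$ for all $x\ge0$. Splitting into the ranges $|s|\le\kappa$ and $2^{l-1}\kappa<|s|\le2^l\kappa$ bounds the right side of (10) by
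$$C\sum_{l\ge0}(2^{-l}\kappa)^2\,2^l\kappa\le C\kappa^3\le C\varepsilon^{3/2}.$$
Thus $d\ge c\varepsilon^{-(p-1)/2}$. ∎

#### 2) Proof of Proposition 7

For $N\le\Delta$, choose unit vectors $u_1,\dots,u_N$ and $a_1,\dots,a_N$ in a common plane. Place $u_j$ at angle $j/N$ and $a_i$ at angle $\pi/2+(i+\frac12)/N$. Then
$$s_{ji}:=u_j^\top a_i=\sin\frac{j-i-1/2}{N}.$$
Put $\sigma=\sin(1/(2N))\ge1/(4N)$. We have $s_{jj}=-\sigma$, and $s_{ji}\ge(j-i)/(4N)$ for $i<j$.

For $v\in S^{n-1}$, define the $N\times N$ matrix
$$D^v_{ji}=L(j,v;a_i,v)-s_{ji}.$$
Its rank is at most $d+2$, and (5) gives
$$0\le D^v_{ji}\le\psi(s_{ji})-s_{ji}\le3 .\tag{11}$$
Given $\eta\ge0$, call $j$ *regular for $v$* if $D^v_{jj}\le\eta\sigma$, and *exceptional* otherwise.

*A packing bound.* Suppose that $\psi(\sigma)\le2\sigma$, and fix $j$. The functions $\Lambda_w=L(j,\cdot\,;a_j,w)/\sigma$ have supremum norm at most $2$ and lie in a space of dimension at most $d$.

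If $j$ is regular for $v$, then $\Lambda_v(v)\le-1+\eta$. On the other hand, (5) gives $\Lambda_w(v)\ge-v^\top w$ for every $w$. Hence
$$\|\Lambda_w-\Lambda_v\|_\infty\ge\tfrac12\|v-w\|^2-\eta .$$
Let $\delta^2/2>\eta$. By the volume bound for packings in a normed space, a $\delta$-separated set of vectors for which $j$ is regular has at most
$$\Big(1+\frac4{\delta^2/2-\eta}\Big)^d\tag{12}$$
elements.

*Part (i).* If $d\ge\Delta-2$, there is nothing to prove. Otherwise, take $N=d+3$ and $\eta=0$. Since $\psi(s)=|s|$, (11) shows that $D^v$ is triangular. It therefore has at most $d+2$ nonzero diagonal entries, so every $v$ has a regular index.

For small $\delta$, the sphere contains a $\delta$-separated set of at least $c_n\delta^{-(n-1)}$ points, with $c_n>0$. Some index is regular for at least a fraction $1/N$ of them. By (12),
$$c_n\delta^{-(n-1)}\le N(1+8/\delta^2)^d .$$
Letting $\delta\to0$ gives $n-1\le2d$.

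*Part (ii).* Take $N=\lfloor N_*/16\rfloor$ and $\eta=1/4$. If $N<2$, the claim follows from $d\ge1$, so assume that $N\ge2$.

In the radial case, $\kappa^2\le3\varepsilon\le3/(256N^2)$, and $D^v_{ji}\le2\kappa^2N/(j-i)$ for $i<j$. In the directional case, $D^v_{ji}\le\varepsilon\le(16N)^{-3/2}$ for $i<j$. In both cases, $\psi(\sigma)\le2\sigma$ and
$$\sum_{i<j}(D^v_{ji})^2\le\frac1{256N^2}\le\frac{\sigma^2}{16}.\tag{13}$$

We count exceptional indices by the determinant argument used to bound the eluder dimension of linear classes [19]. Fix $v$. Let $j_1<\dots<j_r$ be its exceptional indices, and let $g_1,\dots,g_r$ be the corresponding columns of $D^v$. Put
$$A_k=\frac{\sigma^2}{16}I+\sum_{l<k}g_lg_l^\top .$$
By (13), $e_{j_k}^\top A_ke_{j_k}\le\sigma^2/8$, while $e_{j_k}^\top g_k>\sigma/4$. The Cauchy–Schwarz inequality gives $g_k^\top A_k^{-1}g_k\ge1/2$. Hence $\det A_{k+1}\ge\frac32\det A_k$.

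The matrix $A_{r+1}-A_1$ is positive semidefinite, with rank at most $d+2$ and trace at most $9N^2$. Therefore
$$(3/2)^r\le(1+144N^2/\sigma^2)^{d+2},$$
and so $r\le C_2d\log N$ for an absolute constant $C_2$.

If $C_2d\log N>N/2$, the claim holds. Otherwise, at least half of the indices are regular for every $v$.

A maximal $1$-separated subset of $S^{n-1}$ has at least $e^{n/8}$ points, because each cap $\{v:v^\top w\ge1/2\}$ has normalized measure at most $e^{-n/8}$. Some index is regular for at least half of these points. By (12), $e^{n/8}\le2\cdot17^d\le34^d$. Thus $d\ge n/29$. ∎

#### 3) Proof of Proposition 8

Hopf's theorem [20] (see also [21, Thm. 1.2]) concerns a continuous map from a closed Riemannian $k$-manifold to $\mathbb R^k$. It states that, for every prescribed length, the map takes the same value at the two ends of some geodesic of that length. In particular, a continuous map $S^{p-1}\to\mathbb R^{p-1}$ takes the same value at two orthogonal vectors.

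Write $\gamma=\gamma_N$. We may assume that $\cos\gamma>0$. Choose $u_1,\dots,u_N$ spanning lines that attain $\gamma$. Propositions 4 and 5 give a subspace $V$ of dimension at most $p$ satisfying (6).

Fix $0<\eta<\cos\gamma$, and cover $S^{p-1}$ by finitely many open balls of radius $\eta$ centered on it. Choose a vector of $V$ satisfying (6) at each center, and combine these vectors by a partition of unity. Both $|\cdot|$ and $\psi$ are $1$-Lipschitz. We therefore obtain a continuous map $x:S^{p-1}\to V$ with nonnegative coordinates and
$$|u_j^\top a|-\eta\le x_j(a)\le\psi(u_j^\top a)+\eta .$$

Some coordinate of $x(a)$ is positive. Dividing $x(a)$ by the sum of its coordinates gives a continuous map into an affine space of dimension at most $p-1$. By Hopf's theorem, there are orthogonal vectors $a,a'$ with $x(a)=t\,x(a')$ for some $t>0$. Exchanging them if necessary, assume that $t\ge1$.

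Choose $j$ with $|u_j^\top a'|\ge\cos\gamma$. Then $|u_j^\top a|\le\sin\gamma$, and
$$\cos\gamma-\eta\le x_j(a')\le x_j(a)\le\sqrt{(1+\varepsilon)^2-\cos^2\gamma}+\eta .$$
Letting $\eta\to0$ gives $(1+\varepsilon)^2\ge2\cos^2\gamma$. ∎

#### 4) Proof of Proposition 9

Let $d$ be the least size of a pooled message, maximized over the normals in the directional case. Use the same vectors $u_1,\dots,u_\Delta$ at every step. Repeat the proof of Proposition 4 with rows $(k,j,v)$ and columns $(k',a,w)$, where $k$ and $k'$ are time steps. For a row, define $\alpha$ and $\beta$ from the responses and buffers at step $k$. For a column, use the test responses at step $k'$ and zero responses at all other steps.

If $k\ne k'$, then $\alpha\ge0$ at the test message, and (3) gives $\beta\le0$ there. By (8), the corresponding entry of the limit matrix is zero. The limit matrix is thus block diagonal, and each of its $H$ diagonal blocks satisfies (5).

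The ranks of these blocks sum to at most $d$, so one block has rank at most $\lfloor d/H\rfloor$. Property (P) therefore holds with $\lfloor d/H\rfloor$ in place of $d$, and the proofs in parts 1 and 2 apply to this number. ∎
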